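# First-Order Regret for Adversarial Pricing with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts prices to a sequence of buyers with adversarial features and valuations, and who learns only whether each price was accepted. The regret against the best linear pricing policy is known to be at most logarithmic in the horizon $n$ when that policy is perfect, and of order $n^{2/3}$ in the worst case. We determine the rate between these extremes. Let $L^*$ be the part of the buyers' total value that the best policy fails to collect. For valuations bounded away from zero, we give an algorithm with regret $\tilde O(d^{1/3}(L^*)^{2/3}+d^3)$ in dimension $d$, which does not need to know $L^*$. We prove that the leading term is optimal up to logarithmic factors, and that no such bound holds if valuations may vanish. The main tool is a confidence width computed from weights that are themselves reciprocal widths, like those in sequential resource allocation.

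## 1 INTRODUCTION

A seller meets $n$ buyers, one per round. Buyer $t$ has a visible feature vector $x_t\in\mathbb R^d$ and a hidden valuation $v_t$. The seller posts a price $p$, observes whether $p\le v_t$, and has revenue and loss
$$r_t(p)=p\,\mathbb 1\{p\le v_t\},\qquad \ell_t(p)=v_t-r_t(p).$$
The aim is to earn nearly as much as the best policy of the form $x\mapsto\langle x,\theta\rangle$, whose total loss we denote by $L^*$.

Two extremes are well understood. Without features, Kleinberg and Leighton (2003) showed that the regret is $\Theta(\log\log n)$ when $L^*=0$, and $\tilde\Theta(n^{2/3})$ when the valuations are arbitrary. With features, the corresponding upper bounds are $O(d\log\log n+d\log d)$ (Liu et al., 2021) and $\tilde O(d^{1/3}n^{2/3})$ (Xu and Wang, 2022). A useful pricing model lies in between, since it is good without being exact. This raises the question of whether the regret can be sublinear in $L^*$ while depending only logarithmically on $n$. To our knowledge no such *first-order* bound was known, even without features.

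First-order bounds exist for bandits (Allenberg et al., 2006) and contextual bandits (Allen-Zhu et al., 2018), but they need finitely many actions and an observed loss. The seller never observes her loss. A price far below the valuation produces the same feedback as a perfect one, so she can discover the difference only by risking a sale. When $L^*$ is small she can afford very few such experiments. She also cannot read $L^*$ off her revenue in order to tune a learning rate.

Lattimore, Crammer and Szepesvári (2014) met a similar cut-off in resource allocation, where a job given too many resources always succeeds and reveals almost nothing. They exploited the fact that outcomes near the cut-off are almost deterministic, by weighting each sample with the reciprocal of the current confidence width. The width then decays like $1/t$ rather than $1/\sqrt t$, so that its sum is polylogarithmic. Our widths obey a similar recursion without a stochastic model. Our seller experiments with probability proportional to such a width, which makes the experiments few but sufficient.

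Our contribution is an algorithm with regret $\tilde O(d^{1/3}(L^*)^{2/3}+d^3)$, together with a lower bound that matches the first term. The valuations must be bounded away from zero, and we show that this is necessary. The additive term is not optimal, and the algorithm is efficient only for fixed $d$.

The closest earlier work concerns pricing when a linear model is exact except in $C$ corrupted rounds (Krishnamurthy et al., 2023). Recent bounds include $O(Cd\log\log n)$ (Gupta et al., 2025) and $O(Cd+d^2\log n)$ (Castiglioni and Stradi, 2026) for known $C$. Without features, $O(C+\log^2n)$ is possible for unknown $C$ (Kalupahana et al., 2026). These results control the total loss or allow false feedback, and they are linear in $C$. They give no sublinear bound on the excess over $L^*$. Cohen et al. (2020) obtain logarithmic regret when the noise is of order about $1/n$. Other work assumes independent noise whose law is known (Xu and Wang, 2021) or unknown (Tullii et al., 2024), the latter with regret of order $n^{2/3}$. Finally, Paes Leme et al. (2022) and Sakaue (2026) treat imperfect models in contextual search through convex optimisation, whereas $\ell_t$ is neither convex nor continuous.

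## 2 PRELIMINARIES

The learner knows $n\ge2$, $d\ge1$ and $\kappa\ge1$. In round $t$ the adversary chooses $x_t$ with $\|x_t\|_2\le1$ and $v_t\in[1/\kappa,1]$. The choice may be random and may depend on all earlier rounds. The learner sees $x_t$, draws a price $p_t$, and observes $Y_t=\mathbb 1\{p_t\le v_t\}$. We define
$$L^*=\inf_{\|\theta\|_2\le1}\mathbb E\sum_{t=1}^n\ell_t(\langle x_t,\theta\rangle),\qquad R_n=\mathbb E\sum_{t=1}^n\ell_t(p_t)-L^*.$$
For a fixed sequence of buyers, $R_n$ is the expected regret against the best policy in hindsight.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past and on $(x_t,v_t)$, and put $\bar r_t=\mathbb E_tr_t(p_t)$. It is convenient to allow all real prices. This gives the learner no advantage, because raising a price below $1/\kappa$ to $1/\kappa$ increases the revenue and leaves the feedback unchanged.

Let $J=\lceil\log_2(3n)\rceil\ge3$, and let $\mathcal N$ be a $1/n$-net of the unit ball with $|\mathcal N|\le(3n)^d$. We call $\theta\in\mathcal N$ an *expert*. It recommends the price
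$$u_t(\theta)=\langle x_t,\theta\rangle-1/n\in[-3/2,1).$$
Lowering a price by at most $2/n$ lowers its revenue by at most $2/n$. Hence some expert $\theta^*$ satisfies
$$\mathbb E\sum_{t=1}^n\ell_t(u_t(\theta^*))\le L^*+2.\tag{1}$$

## 3 OVERVIEW OF ALGORITHM

The algorithm works in epochs. Each epoch has an integer resolution $K\ge2\kappa dJ\ge6$, which determines a loss budget, a learning rate and a radius:
$$\Lambda=\kappa dJ^2K^3,\qquad \eta=\frac1{2\kappa JK^2},\qquad D=12\kappa\Lambda.\tag{2}$$
Within an epoch we run exponential weights over the experts, as in EXP4 (Auer et al., 2002). All revenues are measured from a *centre* $m_t$, which is the median recommendation under the current distribution $\pi_t$, raised to $1/\kappa$ if necessary. Only refusals are importance weighted in the update, because they are rare when the learner is doing well. The update is a form of implicit exploration (Neu, 2015). There are three further ingredients.

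**Rounding.** Each expert in the support of $\pi_t$ receives an *offer* $b_t(\theta)$, which is posted if the expert is drawn, and a *test price* $c_t(\theta)$, at which the expert is evaluated.

- An expert with $u_t(\theta)<m_t+2^{-J}$ is *low*. Both its prices equal the largest point not exceeding $u_t(\theta)$ in the grid $\{m_t\}\cup\{m_t-(1+1/K)^i/n:0\le i\le KJ\}$.
- For $1\le j\le J$, *shell* $j$ contains the experts with $2^{-j}\le u_t(\theta)-m_t<2^{1-j}$. Scan the distinct recommendations in the shell from highest to lowest, and close a group as soon as its $\pi_t$-mass reaches $1/(KJ)$. For an expert in a closed group, both prices equal the lowest recommendation in that group.
- The remaining experts of shell $j$ have total mass below $1/(KJ)$ and are called *light*. They have $b_t(\theta)=m_t$ and $c_t(\theta)=m_t+2^{-j}$.

The refusal to play actions of small probability goes back to Allenberg et al. (2006).

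**Probing.** Each price $m_t+2^{-j}$ is posted with a probability $q_t$ proportional to a confidence width. We call such a round a *probe*. Probes keep the light experts in check and reveal whether money is being left on the table. Infrequent random checks are also used against unknown corruption by Lykouris et al. (2018).

**Estimating the loss.** For $g\in[0,1]$, define the observable quantity
$$Z_t(g)=\big(m_t-r_t(p_t)\big)_++\mathbb 1\{t\text{ is a probe and }p_t-m_t\le g\}\,\frac{(p_t-m_t)Y_t}{q_t}.$$
The epoch ends once the sum of the $Z_t(1)$ exceeds the budget.

---

**Algorithm 1** Width-Weighted Pricing

Start with $K=\lceil2\kappa dJ\rceil$, and stop after $n$ rounds in total. At the start of each epoch, set the parameters by (2), and let $V_0=I_{d+1}$, $W_0\equiv1$ and $A_0\equiv0$. In rounds $t=1,2,\dots$ of the epoch:

1. Observe $x_t$. Call $\theta$ *active* if $A_{t-1}(\theta)\le D$, and let $\pi_t\propto W_{t-1}$ on the active experts. If there are none, let $\pi_t$ be a point mass on a dummy that recommends $1/\kappa$.
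2. Let $m_t$ be the larger of $1/\kappa$ and a median of $u_t$ under $\pi_t$. For all $\theta\in\mathcal N$, set $A_t(\theta)=A_{t-1}(\theta)+|u_t(\theta)-m_t|$.
3. With $z_t=(x_t,\,m_t+1/n)$, compute
$$\omega_t=\min\big\{1,\max\{1/n,\|z_t\|_{V_{t-1}^{-1}}\}\big\},\qquad V_t=V_{t-1}+\frac{z_tz_t^\top}{\omega_t},$$
$$\varepsilon_t=\min\{1,2D\omega_t\},\qquad q_t=\kappa\eta\varepsilon_t.$$
4. For each $j\in\{1,\dots,J\}$, probe at $p_t=m_t+2^{-j}$ with probability $q_t$. With the remaining probability $1-Jq_t$, draw $\theta\sim\pi_t$ and post $p_t=b_t(\theta)$.
5. Observe $Y_t$. For each active $\theta$, let $P_t(\theta)=\mathbb P_t\{p_t=c_t(\theta)\}$ and set $W_t(\theta)=W_{t-1}(\theta)G_t(\theta)$, where
$$G_t(\theta)=\frac{\exp\big(\eta(u_t(\theta)-m_t)\big)}{1+\eta\,u_t(\theta)\,\mathbb 1\{p_t=c_t(\theta),\,Y_t=0\}/P_t(\theta)}.$$
6. If $\sum_{s\le t}Z_s(1)>\Lambda$, double $K$ and begin a new epoch.

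---

**Remark.** We have $-5/2\le u_t-m_t<1$ and $(1+1/K)^{KJ}\ge3n$, so the rounding is well defined. It satisfies $m_t-3\le b_t\le c_t\le u_t$, and $u_t\ge m_t$ implies $b_t\ge m_t$. A refused test price is positive, so $G_t>0$. Also $Jq_t\le1/2$. If $m_t>v_t$, then $m_t>1/\kappa$ is a true median. Consequently,
$$\pi_t(b_t\le m_t)\ge\tfrac12,\qquad \mathbb 1\{m_t>v_t\}\le2\pi_t(b_t>v_t).\tag{3}$$
The running time is polynomial in $n$ and $|\mathcal N|$.

## 4 UPPER BOUNDS ON THE REGRET

Four situations illustrate the meaning of $L^*$. The algorithm is not told which of them holds. In this discussion $\kappa$ is constant and logarithmic factors are omitted.

**Case 1: An exact model.** Here $L^*=0$, and the regret has no polynomial dependence on $n$. Algorithms designed for this case have better dependence on $d$ and $\log n$.

**Case 2: Outliers.** If the model is exact for all but $C$ buyers, then $L^*\le C$. The learner earns as much as a seller who knows the model, up to $d^{1/3}C^{2/3}+d^3$.

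**Case 3: Small errors for every buyer.** Suppose some policy always prices in $[v_t-\sigma,v_t]$. Then $L^*\le\sigma n$, and the regret is at most of order $d^{1/3}(\sigma n)^{2/3}+d^3$. The errors need not be independent or centred. For fixed $d$ and $\sigma=n^{-1/3}$ this is $n^{4/9}$, while both $\sigma n$ and the worst-case bound are $n^{2/3}$.

**Case 4: Arbitrary valuations.** Since $L^*\le n$, we recover the rate $d^{1/3}n^{2/3}$ up to the additive term.

**Theorem 1.** *There is a universal constant $C_0$ such that, against every adversary, Algorithm 1 satisfies*
$$R_n\le C_0\Big(\kappa\,(d\log^2n)^{1/3}(L^*)^{2/3}+\kappa^3d^3\log^4n\Big).$$

The proof shows that an epoch costs $O(\Lambda/K)$ against every expert. Section 5 deals with experts that stray far from the centres, which turn out to earn no more than the learner. Section 6 deals with the other experts, and shows that the budget rarely grows far beyond the order of $\kappa L^*$ or its initial value. We have not tried to make the constants small.

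## 5 ESTIMATION

Until the final part of Section 6, we fix an epoch and condition on the history before it. Its rounds are $1,\dots,\tau$, and the event $\{t\le\tau\}$ is determined before round $t$. For an expert $\theta$, let
$$\mathrm{Reg}(\theta)=\sum_{t\le\tau}\big(r_t(u_t(\theta))-\bar r_t\big).$$

We begin with the widths. The next lemma is a deterministic, multivariate analogue of the weighting argument of Lattimore et al. (2014); see also Lattimore et al. (2015). The $\omega_t$ are essentially online $\ell_1$ Lewis weights (Braverman et al., 2020; Woodruff and Yasuda, 2023), and we claim no novelty for the lemma itself.

**Lemma 2.** *For all $t\le\tau$ and $\theta\in\mathcal N$,*
$$|u_t(\theta)-m_t|\le\omega_t\big(\sqrt2+A_t(\theta)\big).$$
*Moreover, $\sum_{t\le\tau}\omega_t\le5dJ$.*

*Proof.* Let $y=(\theta,-1)$, so that $\langle z_s,y\rangle=u_s(\theta)-m_s$. We have $|\langle z_s,y\rangle|\le\omega_s\|y\|_{V_s}$. This follows from Cauchy–Schwarz if $\omega_s<1$, and from $V_s\succeq z_sz_s^\top$ if $\omega_s=1$. Since the $V_s$ increase,
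$$\|y\|_{V_t}^2=\|y\|_2^2+\sum_{s\le t}\frac{\langle z_s,y\rangle^2}{\omega_s}\le\|y\|_{V_t}\big(\|y\|_2+A_t(\theta)\big).$$
Thus $\|y\|_{V_t}\le\sqrt2+A_t(\theta)$, which gives the first claim.

If $\omega_t>1/n$, then $\omega_t\le\|z_t\|_{V_{t-1}^{-1}}$, and so
$$\frac{\det V_t}{\det V_{t-1}}=1+\frac{\|z_t\|^2_{V_{t-1}^{-1}}}{\omega_t}\ge1+\omega_t\ge2^{\omega_t}.$$
As $\|z_t\|_2^2\le4$, we have $V_\tau\preceq(1+4n^2)I\preceq(3n)^2I$. Therefore $\sum_t\omega_t\le1+2(d+1)J\le5dJ$. ∎

With unit weights the sum of the widths could be of order $\sqrt n$, and the probes would be too expensive.

An active expert has $A_t\le D+3$, so Lemma 2 gives
$$u_t(\theta)-m_t\le\varepsilon_t\quad\text{for every active }\theta.\tag{4}$$

We turn to the loss estimates. Their conditional mean is $\bar Z_t(g)=\mathbb E_tZ_t(g)=h_t+e_t(g)$, where
$$h_t=\mathbb E_t\big(m_t-r_t(p_t)\big)_+,\qquad e_t(g)=\sum_{j=1}^J2^{-j}\,\mathbb 1\big\{2^{-j}\le\min\{g,v_t-m_t\}\big\}.$$
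At most one of the two terms defining $Z_t(g)$ is non-zero. Hence
$$0\le Z_t(g)\le Z_t(1)\qquad\text{and}\qquad Z_t(g)\le\max\{3,g/q_t\}.\tag{5}$$

The following lemma shows that the budget is spent only when the learner really suffers loss.

**Lemma 3.** $\bar Z_t(1)\le9\kappa\,\mathbb E_t\ell_t(p_t)$.

*Proof.* Write $\bar\ell=\mathbb E_t\ell_t(p_t)$, and note that $h_t\le\bar\ell+(m_t-v_t)_+$.

If $m_t>v_t$, then $e_t(1)=0$. By (3), the price is refused with probability at least $1/4$. Thus $\bar\ell\ge1/(4\kappa)$ and $h_t\le(1+4\kappa)\bar\ell$.

If $m_t\le v_t$, then by (3) we have $p_t\le m_t$ with probability at least $1/4$. Thus $e_t(1)\le2(v_t-m_t)\le8\bar\ell$, while $h_t\le\bar\ell$. ∎

Conversely, an expert cannot profit much from prices above the centre without the probes exhausting the budget. This is why it is safe to discard distant experts, however wrong the budget may be.

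**Lemma 4.** *For every expert $\theta$, we have $\mathbb E[\mathrm{Reg}(\theta)\mathbb 1\{A_\tau(\theta)>D\}]\le1$.*

*Proof.* Drop $\theta$ from the notation and put $g_t=(u_t-m_t)_+<1$. Then
$$r_t(u_t)-m_t\overset{(a)}\le2g_t\mathbb 1\{u_t\le v_t\}-\frac{|u_t-m_t|}\kappa\overset{(b)}\le2e_t(g_t)+2^{1-J}-\frac{|u_t-m_t|}\kappa.$$
For (a) there are three possibilities. If $u_t\le m_t$, use $r_t(u_t)\le u_t$. If $m_t<u_t\le v_t$, the left side equals $g_t$. Otherwise it equals $-m_t\le-1/\kappa$. Step (b) holds because the numbers $2^{-j}\le g_t$ with $1\le j\le J$ sum to at least $g_t-2^{-J}$.

Adding $m_t-\bar r_t\le h_t$ and summing over the epoch gives
$$\mathrm{Reg}\le2\sum_{t\le\tau}\bar Z_t(g_t)+1-\frac{A_\tau}\kappa.\tag{6}$$

Fix an integer $B\in(D,3n]$, and let $\beta=B/(\kappa\eta D)\ge3$. When $A_t\le B$, Lemma 2 gives $g_t\le\min\{1,2B\omega_t\}\le(B/D)\varepsilon_t$. Hence $Z_t(g_t)\le\beta$ by (5).

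The event $\{t\le\tau,\,A_t\le B\}$ is determined before $p_t$ is drawn. We may therefore apply Lemma 9 in the appendix to $Z_t(g_t)\mathbb 1\{t\le\tau,\,A_t\le B\}$, with $\lambda=2J$. By a union bound, its conclusion holds for all $B$ except with probability $3ne^{-2J}\le1/(6n)$. Since $\mathrm{Reg}\le4n$, the exceptional event contributes at most $1$.

Outside that event, suppose $A_\tau>D$ and take $B=\lceil A_\tau\rceil\le3n$. The stopping rule and (5) give $\sum_{t\le\tau}Z_t(g_t)\le\Lambda+\beta$, so
$$\sum_{t\le\tau}\bar Z_t(g_t)\le2(\Lambda+\beta)+4J\beta\le2\Lambda+5J\beta.$$
Because $\eta D=6\kappa dJK\ge36J$, we have $10J\beta\le B/(2\kappa)$. Substituting into (6),
$$\mathrm{Reg}\le4\Lambda+\frac B{2\kappa}+1-\frac{B-1}\kappa\le4\Lambda+2-\frac D{2\kappa}=2-2\Lambda\le0.\qquad∎$$

## 6 PROOF OF THEOREM 1

We first analyse a single update of the weights. The errors due to rounding and to importance weighting are both a small fraction of the estimated loss. Define
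$$X_t=Jq_t+\frac2n+\frac{24}K\bar Z_t(\varepsilon_t),\qquad F_t=\sum_\theta\pi_t(\theta)G_t(\theta).$$

**Lemma 5.** *In every round with at least one active expert:*

1. $\mathbb E_t[1/G_t(\theta)]\le\exp\big(-\eta(r_t(u_t(\theta))-m_t)\big)$ *for each active $\theta$.*
2. $\mathbb E_tF_t\le\exp\big(\eta(\bar r_t-m_t+X_t)\big)$.

*Proof.* We omit $t$ and $\theta$ where possible. Since $c\le u$ and $v>0$,
$$\mathbb E_t[1/G]=e^{-\eta(u-m)}\big(1+\eta u\mathbb 1\{c>v\}\big)\le e^{-\eta(u-m)+\eta u\mathbb 1\{u>v\}},$$
which is the first claim.

For the second, let $H=\sum_\theta\pi(\theta)\big(m-r(b(\theta))\big)_+$. Then
$$H\le2h_t\qquad\text{and}\qquad H\ge m\,\pi(b>v)\ge\pi(b>v)/\kappa.\tag{7}$$
For each active expert we will find $\xi\ge0$ such that
$$\mathbb E_tG\le1+\eta\big(r(b)-m+\xi\big),$$
and then bound the $\pi$-average of $\xi$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and $3\eta\le1/K$.

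**Accepted test prices.** If $c\le v$, then $r(b)=b$ and $G=e^{\eta(u-m)}$. We may take $\xi=u-b+\eta(u-m)^2$.

For a low expert, the grid ensures that $u-b\le1/n+(m-b)/K$ and $|u-m|\le m-b+1/n$. Hence $\xi\le2/n+2(m-b)/K$. These experts contribute at most $2/n+2H/K$.

Now suppose shell $j$ contains an expert with $c\le v$. Then $2^{-j}\le v-m$, and $2^{-j}\le\varepsilon_t$ by (4). So $2^{-j}$ is one of the terms of $e_t(\varepsilon_t)$.

In a closed group, the mass strictly above the lowest recommendation is less than $1/(KJ)$. The groups occupy disjoint intervals of total length at most $2^{-j}$. Including the light experts, the sum of $\pi(\theta)(u-b)$ over the shell is therefore at most
$$\frac{2^{-j}+2^{1-j}}{KJ}\le\frac{2^{-j}}K.$$
Also $\eta(u-m)^2\le\eta2^{1-j}\le2^{-j}/K$ throughout the shell. Altogether the shells contribute at most $2e_t(\varepsilon_t)/K$.

**Refused test prices.** If $c>v$, then $0<u\le1$ and
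$$\mathbb E_tG=e^{\eta(u-m)}\Big(1-\frac{\eta uP}{P+\eta u}\Big)\le e^{-\eta m+\chi},\qquad \chi=\frac{\eta^2u^2}{P+\eta u}\le\min\Big\{\eta,\frac{\eta^2}P\Big\}.$$

Suppose first that the expert is not light. Then $r(b)=0$ and $|\chi-\eta m|\le\eta$, so we may take $\xi=2\eta/P$. The non-light experts that share a test price have total mass at most $2P$. Each distinct refused price therefore contributes at most $4\eta$.

Each such price above $m$ carries mass at least $1/(KJ)$, so there are at most $KJ\,\pi(b>v)$ of them. There are at most $KJ+2$ prices at or below $m$, and they can be refused only if $m>v$. By (3), the total number is at most
$$(3KJ+4)\,\pi(b>v)\le4KJ\,\pi(b>v).$$
By (7), the contribution is at most $16\eta KJ\kappa H=8H/K$.

Suppose next that the expert is light. Then $P\ge q_t\ge\kappa\eta(u-m)$ by (4). Hence $mP\ge\eta u(u-m)$, which is equivalent to $\chi\le\eta m$. Thus $\mathbb E_tG\le1$. Since $b=m$, we may take $\xi=m\mathbb 1\{m>v\}$. The light experts have total mass at most $1/K$, so by (3) and (7) they contribute at most $2H/K$.

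**Combining the cases.** Probes have non-negative revenue and $r(b)\le1$, so $\sum_\theta\pi(\theta)r(b(\theta))\le\bar r_t+Jq_t$. Therefore
$$\mathbb E_tF_t\le1+\eta\Big(\bar r_t-m_t+Jq_t+\frac2n+\frac{12H+2e_t(\varepsilon_t)}K\Big).$$
The claim follows from $H\le2h_t$ and $1+y\le e^y$. ∎

**Lemma 6.** *For every expert $\theta$, we have $\mathbb E\,\mathrm{Reg}(\theta)\le85\Lambda/K$.*

*Proof.* Consider the following products over the rounds of the epoch in which $\theta$ is active:
$$U=\prod_t\frac{e^{\eta(r_t(u_t(\theta))-m_t)}}{G_t(\theta)},\qquad U'=\prod_tF_t\,e^{-\eta(\bar r_t-m_t+X_t)}.$$
By Lemma 5, they are stopped non-negative supermartingales. Thus $\mathbb EU\le1$ and $\mathbb EU'\le1$.

On the event $\{A_\tau(\theta)\le D\}$ the expert is active throughout. Discarding experts only lowers the total weight, so $W_\tau(\theta)\le|\mathcal N|\prod_{t\le\tau}F_t$. Taking logarithms and using $\log y\le y$, on this event we have
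$$\eta\,\mathrm{Reg}(\theta)\le dJ+U+U'+\eta\sum_{t\le\tau}X_t.$$
The right side is always non-negative. Together with Lemma 4, this gives
$$\mathbb E\,\mathrm{Reg}(\theta)\le1+\frac{dJ+2}\eta+\mathbb E\sum_{t\le\tau}X_t.\tag{8}$$
By (2), $(dJ+2)/\eta\le4\Lambda/K$. The probes cost
$$\sum_{t\le\tau}Jq_t\overset{(a)}\le\frac D{K^2}\sum_{t\le\tau}\omega_t\overset{(b)}\le\frac{60\kappa dJ\Lambda}{K^2}\overset{(c)}\le\frac{30\Lambda}K,$$
where (a) uses the definition of $q_t$, (b) is Lemma 2, and (c) uses $K\ge2\kappa dJ$. Finally, the stopping rule and (5) give
$$\mathbb E\sum_{t\le\tau}\bar Z_t(\varepsilon_t)=\mathbb E\sum_{t\le\tau}Z_t(\varepsilon_t)\le\Lambda+\frac1{\kappa\eta}\le2\Lambda.$$
So (8) is at most $3+(4+30+48)\Lambda/K\le85\Lambda/K$. ∎

It remains to sum over epochs. Let $K_k$ and $\Lambda_k$ be the parameters of epoch $k$, and let $\rho_k$ be the probability that this epoch begins. Epoch $k+1$ begins only if epoch $k$ exceeds its budget. Therefore
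$$\rho_{k+1}\overset{(a)}\le\frac{9\kappa}{\Lambda_k}\,\mathbb E\sum_{t\in\text{epoch }k}\ell_t(p_t)\overset{(b)}\le\frac{9\kappa(L^*+2)}{\Lambda_k}+\frac{765\kappa}{K_k}\rho_k.$$
Here (a) is Markov's inequality together with Lemma 3. Step (b) applies Lemma 6 to $\theta^*$, and uses (1) and the non-negativity of the losses.

Let $k^*$ be the first index for which $K_k\ge16\cdot765\kappa$ and $\Lambda_k\ge144\kappa(L^*+2)$. Since $\Lambda_{k+1}=8\Lambda_k$, for all $i\ge0$ we have
$$\rho_{k^*+i+1}\le\frac{8^{-i}+\rho_{k^*+i}}{16}.$$
By induction, $\rho_{k^*+i}\le8^{-i}$. The ratio $\Lambda_k/K_k=\kappa dJ^2K_k^2$ grows by a factor of four in each epoch. Hence (1) and Lemma 6 give
$$R_n\le2+85\kappa dJ^2\sum_k\rho_kK_k^2\le2+200\,\kappa dJ^2K_{k^*}^2.$$
By the definition of $k^*$,
$$K_{k^*}=O\bigg(\kappa dJ+\Big(\frac{L^*+2}{dJ^2}\Big)^{1/3}\bigg).$$
Substituting this bound and $J=O(\log n)$ proves Theorem 1. ∎

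## 7 MINIMAX LOWER BOUNDS

We first show that the exponents of $d$ and $L^*$ in the leading term cannot be improved. The construction compresses the equal-revenue instance of Kleinberg and Leighton (2003) into a short interval, and uses the averaging argument of Auer et al. (2002).

**Theorem 7.** *There is a universal constant $c>0$ with the following property. For $d\le L\le n/(2\sqrt d)$ and any algorithm, some adversary with valuations in $[1/2,1]$ has $L^*\le L$ and $R_n\ge c\,d^{1/3}L^{2/3}$.*

*Proof.* Let $\delta=L/n$. Split the rounds into $\max\{1,d-1\}$ consecutive blocks, each of length at least $n/(2d)$. If $d=1$, use the feature $1$. Otherwise use $(\mathbf e_k+\mathbf e_d)/\sqrt2$ in block $k$, where the $\mathbf e_k$ are the standard basis vectors.

Any block prices $1/2+y_k$ with $y_k\in[0,\delta]$ are realised by a policy in the unit ball. For $d\ge2$ this policy is $\theta=\sqrt2(y_1,\dots,y_{d-1},1/2)$. All valuations will lie in $[1/2,1/2+\delta]$, so the constant price $1/2$ shows that $L^*\le L$.

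Consider a block of length $N$, and note that $N\delta\ge L/(2d)\ge1/2$. Let $M$ be the smallest even integer that is at least $4(2N\delta)^{1/3}$. Put $a_i=1/2+i\delta/M$ for $0\le i\le M$.

Let $Q_0$ be the law on these points with $Q_0(v\ge a_i)=1/(2a_i)$. Each point has mass at least $\gamma=\delta/(2M)$. For $i>M/2$, obtain $Q_i$ from $Q_0$ by moving mass $\gamma$ from $a_{i-1}$ to $a_i$. In each block, choose $i>M/2$ uniformly and independently, and draw the valuations independently from $Q_i$. Earlier blocks then serve only as private randomness for the learner.

Under $Q_i$, the price $a_i$ is optimal and earns at least $1/2+\gamma/2$ in expectation. A price outside $(a_{i-1},a_i]$ earns at most $1/2$, and its feedback has the same law as under $Q_0$.

A price inside that interval sells under $Q_i$ with a probability $s$ satisfying $s\ge1/2$ and $1-s\ge1-1/(2a_{i-1})\ge\delta/2$. The relative entropy of its feedback under $Q_0$ with respect to that under $Q_i$ is therefore at most
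$$\frac{\gamma^2}{s(1-s)}\le\frac\delta{M^2}.$$
Let $T_i$ count the rounds of the block with $p_t\in(a_{i-1},a_i]$. Then
$$\frac2M\sum_{i>M/2}\mathbb E_{Q_i}T_i\overset{(a)}\le\frac2M\sum_{i>M/2}\bigg(\mathbb E_{Q_0}T_i+N\sqrt{\frac{\delta\,\mathbb E_{Q_0}T_i}{2M^2}}\bigg)\overset{(b)}\le N\bigg(\frac2M+\sqrt{\frac{N\delta}{M^3}}\bigg)\le\frac{3N}4,$$
where (a) is the chain rule with Pinsker's inequality, and (b) is Jensen's inequality with $\sum_iT_i\le N$.

The average regret in the block is thus at least $N\gamma/8=N\delta/(16M)$. As $M\le6(2N\delta)^{1/3}$, this is $\Omega((L/d)^{2/3})$. There are at least $d/2$ blocks, so some choice of the indices gives the claimed regret. ∎

Next we show that the lower bound on the valuations cannot be removed. Buyers of value zero add noise to the feedback while adding nothing to $L^*$.

**Proposition 8.** *Let $d=1$ and $0<L\le\sqrt n/8$. For any algorithm, some adversary with valuations in $\{0\}\cup[1/2,1]$ has $L^*\le L$ and $R_n\ge L/8$.*

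*Proof.* Let $x_t=1$ and $\delta=L/n$. Draw the valuations independently from $(0,\frac12,\frac12+\delta)$, with probabilities either $(\frac12,0,\frac12)$ or $(\frac12,2\delta,\frac12-2\delta)$. In both cases the price $1/2$ has total loss at most $L$.

Under the first law, every price $p\le1/2$ has regret at least $\delta/2$. Under the second, every price $p>1/2$ has regret at least $\delta/2$.

The relative entropy of the second interaction with respect to the first is at most $16n\delta^2\le1/4$. Their total variation distance is therefore below $1/2$. Hence the two regrets sum to at least $n\delta/4=L/4$. ∎

## 8 CONCLUSIONS

For valuations bounded away from zero, the horizon in the classical $n^{2/3}$ pricing bound can be replaced by the loss of the best policy, although that loss is neither known nor observed. For constant $\kappa\ge2$ and $d^4\log^5n\le L\le n/(2\sqrt d)$, Theorems 1 and 7 determine the minimax regret subject to $L^*\le L$. It is $d^{1/3}L^{2/3}$, up to a factor $O(\log^{2/3}n)$.

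Several questions remain. The additive term is far from the $O(d\log\log n+d\log d)$ available for an exact model, and we do not know how much of this gap is the price of adapting to $L^*$. We have not determined the optimal dependence on $\kappa$. It would also be interesting to know which assumptions permit a running time polynomial in $d$.

## A TECHNICAL INEQUALITIES

The following bound is standard.

**Lemma 9.** *Let $\zeta_1,\dots,\zeta_n\in[0,\beta]$, where $\zeta_t$ is determined by the end of round $t$. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$\sum_t\mathbb E_t\zeta_t\le2\sum_t\zeta_t+2\beta\lambda.$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-\zeta_t/\beta}\le\exp(-\mathbb E_t\zeta_t/(2\beta))$. Thus $\exp\big(\sum_t(\mathbb E_t\zeta_t-2\zeta_t)/(2\beta)\big)$ has mean at most one. Apply Markov's inequality. ∎

## B TABLE OF NOTATION

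| Symbol | Meaning |
|---|---|
| $n,\ d,\ 1/\kappa$ | horizon, dimension, lower bound on valuations |
| $r_t,\ \ell_t,\ L^*$ | revenue, loss, total loss of the best policy |
| $J$ | $\lceil\log_2(3n)\rceil$ |
| $K,\ \Lambda,\ \eta,\ D$ | resolution, budget, learning rate and radius of an epoch |
| $u_t,\ b_t,\ c_t$ | recommendation, offer and test price of an expert |
| $m_t,\ A_t$ | centre, and an expert's cumulative distance from the centres |
| $\omega_t,\ \varepsilon_t$ | normalised width, and width for active experts |
| $q_t$ | probability of each probe |
| $Z_t,\ \bar Z_t$ | loss estimate and its conditional mean |
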